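\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}
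\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}

\title{Deterministic Near-Quadratic Time Multivariate Interpolation\\ up to Square-Root Co-rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F$ be a finite field, and suppose that values are prescribed at $N=d^m$ arbitrary points of $\F^m$. We seek an $m$-variate polynomial of individual degree less than $d$ that takes these values. For growing $d$, Mohapatra recently solved this problem in time $N^{2+o(1)}\poly(m,d,\log|\F|)$. His algorithm is deterministic when the multivariate Vandermonde matrix $V$ has \emph{constant} co-rank, and in one further special case. We obtain the same deterministic bound for every co-rank up to $\sqrt N$. More generally, over every finite field and for growing $d$, our algorithm returns an interpolant, or a certificate that none exists, in time $(N^{2+o(1)}+N\nu^2)\poly(m,d,\log|\F|)$. Here $\nu=\rank V-\rank V^2$ is at most the co-rank and need not be known.

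The result follows from a deterministic solver for singular $n\times n$ systems over finite fields. It uses $\tO(n)$ products with the matrix and its transpose and $\tO(n^2+n\nu^2)$ further operations. Deterministic near-quadratic interpolation for all ranks remains open.
\end{abstract}

\section{Introduction}

A linear system $A\vx=\vb$ of order $n$ can be solved in $O(n^\omega)$ operations, where $\omega$ is a feasible exponent for matrix multiplication. If $A$ can be applied to a vector in near-linear time, Wiedemann's method~\cite{Wie86} brings the cost down to near-quadratic. For nonsingular $A$ the method has a deterministic version. Singular systems are normally handled by random preconditioning~\cite{KS91}.

Singular systems arise naturally in multivariate interpolation. We are given points $\bm\alpha_1,\dots,\bm\alpha_N\in\F^m$ and a vector of values $\bm\beta\in\F^N$, where $N=d^m$. We want a polynomial $f$ of individual degree less than $d$ with $f(\bm\alpha_i)=\beta_i$ for all $i$. The coefficients of $f$ solve a square system whose matrix is the \emph{multivariate Vandermonde matrix}
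\[
V=(\bm\alpha_i^{\bm e})_{i\in[N],\ \bm e\in\{0,\dots,d-1\}^m}.
\]
Distinct points do not make $V$ invertible. For instance, placing $d+j$ of them on an axis-parallel line forces the co-rank $N-\rank V$ to be at least $j$.

Mohapatra~\cite{Moh26} combined Wiedemann's method with the fast multipoint evaluation of Bhargava, Ghosh, Guo, Kumar and Umans~\cite{BGGKU24}. For growing $d$ he obtained the running time $N^{2+o(1)}\poly(m,d,\log|\F|)$. His algorithm is deterministic if the co-rank is $O(1)$, or if the minimal polynomial of the sequence $\{V^i\bm\beta\}_{i\ge0}$ has a nonzero constant term. Otherwise it is randomized. The restriction on the co-rank arises because each linear dependency is removed by a new quadratic-time computation. At co-rank $\sqrt N$ that procedure would take about $N^{5/2}$ steps, more than dense elimination.

We show that $\sqrt N$ dependencies can be handled for the price of one. For a square matrix $A$, put
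\[
\nu(A)=\rank A-\rank A^2=\dim(\ker A\cap\im A).
\]
This is the number of Jordan blocks of size at least two for the eigenvalue $0$, and it never exceeds the co-rank. A \emph{certificate} for $A\vx=\vb$ is a vector $\vy$ with $\vy^TA=\bm0$ and $\vy^T\vb=1$. One exists exactly when the system has no solution.

\begin{theorem}\label{thm:main}
Let $\F$ be any finite field, let $N=d^m$, and assume $d\to\infty$. Given $N$ points of $\F^m$ and their values, a deterministic algorithm returns an interpolant of individual degree less than $d$, or a certificate that there is none, in time
\[
\bigl(N^{2+o(1)}+N\,\nu(V)^2\bigr)\poly(m,d,\log|\F|).
\]
In particular, the time is $N^{2+o(1)}\poly(m,d,\log|\F|)$ whenever $V$ has co-rank at most $\sqrt N$. The same near-quadratic bound holds whenever the minimal polynomial of $\{V^i\bm\beta\}_{i\ge0}$ has a nonzero constant term.
\end{theorem}

The theorem contains all the deterministic cases of~\cite{Moh26}. It also covers, for example, any point set obtained from one with invertible $V$ by moving $\sqrt N$ points arbitrarily. The underlying solver (Theorem~\ref{thm:solver}) accesses the matrix only through products with vectors. It therefore also solves systems over finite fields with $\tO(n)$ nonzero entries and co-rank at most $\sqrt n$ in deterministic time $\tO(n^2)$.

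We do not obtain a full derandomization. Our bound is superquadratic when $\nu(V)$ is polynomially larger than $\sqrt N$. We also keep the assumption that $d$ grows, which comes from multipoint evaluation.

\section{Proof Overview}

Consider $A\vx=\vb$ with $\nu(A)\le\sqrt n$, and suppose that products with $A$ and $A^T$ take near-linear time. The algorithm runs for $O(\sqrt n)$ rounds of cost about $n^{3/2}$ each. A round can therefore afford only about $k=\sqrt n$ terms of a Krylov sequence, whereas Wiedemann's method may need $2n$.

\paragraph*{Trial solutions.}
We keep two lists of vectors, $B$ and $C$. Apart from $\vb\in B$, all their members are sparse. We look for $\vx$ in the span of the first $O(k)$ Krylov vectors of $B$ such that the residual $\vv=\vb-A\vx$ is orthogonal to the first $O(k)$ Krylov vectors of $C$ under $A^T$. This is a block Hankel system. If it has no solution, duality provides a trial certificate, which is treated symmetrically with $A^T$ in place of $A$.

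\paragraph*{Learning from the residual.}
Next we compute $O(k)$ terms of $\{A^i\vv\}$. There are three possibilities.
\begin{itemize}
\item The sequence has a short recurrence with a nonzero constant term. Wiedemann's formula then corrects $\vx$ to an exact solution.
\item Its minimal recurrence is short and has constant term zero. This gives a kernel vector orthogonal to $C$. We add to $C$ a unit vector that is not orthogonal to it. This happens at most $\nu(A)+1$ times.
\item It has no short recurrence. We then find a sparse vector that detects this fact, and adding it to $C$ enlarges the truncated Krylov space of $C$ by $\Omega(k)$ dimensions. This happens $O(n/k)$ times.
\end{itemize}
The algorithm never has to compute the rank, remove all dependencies, or verify that a projection is generic.

\paragraph*{Reusing the Hankel computation.}
Solving each Hankel system from scratch would give near-quadratic time only for $\nu(A)\le n^{1/\omega}$. However, consecutive systems differ by one block row or block column. We periodically compute an approximant basis, in whose coordinates the old equations decouple. The decoupled equations interact only through the few recent blocks, and we eliminate them along a binary tree. This raises the threshold to $\sqrt n$, and it needs only $\omega\le5/2$.

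\section{Related Work}

\noindent\textbf{Interpolation at prescribed points.}
The closest work is~\cite{Moh26}. From it we take the reduction to matrix-vector products, the coordinatewise computation of minimal polynomials, and the extraction of a kernel vector from a minimal polynomial. The last two ideas go back to~\cite{Wie86}.

Two other deterministic approaches apply at every rank. Dense elimination costs $O(N^\omega)$, and every $\omega>9/4$ is now feasible over every field~\cite{OAI26,DLSW26}.\footnote{The preprint~\cite{Sun26} announces that the exponent equals $2$. We have not verified this, and later work such as~\cite{DLSW26} works with the bound $9/4$. If the announcement is correct, dense elimination is itself near-quadratic.} Interpolation bases~\cite{JNSV16} exploit the structure in one variable and cost $\tO(N^\omega/d^{\omega-1})$. This is effective for small $m$, but its exponent tends to $\omega$ as $m$ grows. Growing $m$ is the regime of interest for bounds with a $\poly(d)$ factor, such as ours and that of~\cite{Moh26}.

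\medskip\noindent\textbf{Black-box linear algebra.}
Block Krylov methods are due to Coppersmith~\cite{Cop94}. Eberly, Giesbrecht, Giorgi, Storjohann and Villard~\cite{EGGSV07} accelerated them with projections that are cheap to apply, relying on random preconditioning. Our projections are also cheap, but they are built from the residuals. The parameter $\nu$ is the number of nontrivial nilpotent blocks studied, with randomized methods, by Eberly~\cite{Ebe16}. Randomized algorithms for certificates appear in~\cite{GLS98}.

Our alternation between trial solutions and trial certificates resembles the oracle solver of Mulders and Storjohann~\cite{MS00}. That solver adds one row and one column per step, so its number of steps is governed by the rank. We add short Krylov sequences, and the number of steps is governed by $n/k+\nu$.

\medskip\noindent\textbf{Structured systems.}
We use the approximant bases of Giorgi, Jeannerod and Villard~\cite{GJV03} and the deterministic Toeplitz-like solver of Khichane and Neiger~\cite{KN26}. Changing variables by the inverse of an approximant basis is also a step in~\cite{KN26}. Periodic rebuilding is a standard device in dynamic linear algebra~\cite{San04}.

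\section{Organization}

Section~\ref{sec:prelim} states the known results that we use. Section~\ref{sec:matvec} recalls the cost of multiplying by $V$. Sections~\ref{sec:probe} and~\ref{sec:hankel} develop the two subroutines, and Section~\ref{sec:singular} proves Theorem~\ref{thm:main}. Section~\ref{sec:random} records the randomized consequence for arbitrary rank.

\section{Preliminaries and Notation}\label{sec:prelim}

Throughout, $\F$ is a finite field, $[n]=\{1,\dots,n\}$, and $\ve_j$ is the $j$-th unit vector. The letter $x$ is an indeterminate. Time counts field operations and operations on indices, and $\tO$ hides logarithmic factors. We fix a feasible exponent $2<\omega\le5/2$~\cite{CW90}. Multiplication, gcd, multipoint evaluation and interpolation of univariate polynomials take near-linear time~\cite{vzGG}.

\paragraph{Linear recurrences.}
A monic polynomial $f=\sum_{j=0}^ef_jx^j$ is a \emph{recurrence} for $h_0,\dots,h_{K-1}$ if $\sum_jf_jh_{i+j}=0$ for $0\le i<K-e$. The least such degree is the \emph{linear complexity} of the sequence. The fast Berlekamp--Massey algorithm finds a recurrence of least degree in time $\tO(K)$. We use two standard facts~\cite[Chapter 12]{vzGG}.
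\begin{enumerate}
\item[(R1)] The minimal polynomial of an infinite linearly recurrent sequence $(h_i)$ is the denominator of $\sum_ih_ix^{-i-1}$ in lowest terms.
\item[(R2)] If that polynomial has degree at most $K/2$, it is the unique recurrence of least degree for the first $K$ terms.
\end{enumerate}

\paragraph{Krylov sequences.}
We write $\mu^A_\vv$ for the monic polynomial of least degree with $\mu^A_\vv(A)\vv=\bm0$. It is the lcm of the minimal polynomials of the coordinate sequences of $\{A^i\vv\}_{i\ge0}$.

\paragraph{Approximant bases.}
The degree of a polynomial vector is the largest degree of an entry. Let $F$ be a polynomial matrix with $a$ columns, at most $a$ rows, and degree less than $\sigma$. The algorithm of~\cite{GJV03} deterministically computes, in time $\tO(a^\omega\sigma)$, a column reduced basis $P\in\F[x]^{a\times a}$ of the module $\{\vz\in\F[x]^a:F\vz\equiv\bm0\bmod x^\sigma\}$. Its column degrees $\delta_1,\dots,\delta_a$ are at most $\sigma$. Being column reduced, it satisfies~\cite[Section 6.3]{Kai80}
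\begin{equation}\label{eq:predict}
\deg(P\vw)=\max_j\,(\delta_j+\deg w_j)\qquad\text{for all }\vw\in\F[x]^a.
\end{equation}

\paragraph{Toeplitz-like matrices.}
Let $Z$ denote a down-shift matrix of the appropriate size. A \emph{generator of length $\alpha$} for a matrix $M$ is a pair $X,Y$ with $\alpha$ columns each and $M-ZMZ^T=XY^T$. If $M$ has at most $\ell$ rows and columns, a generator allows multiplication by $M$ or $M^T$ in time $\tO(\alpha\ell)$. We need the following standard rules~\cite{Pan01}.
\begin{enumerate}
\item[(T1)] A matrix made of $a\times a'$ Toeplitz blocks has a generator of length $a+a'$, because $M-ZMZ^T$ vanishes outside the first row of each block row and the first column of each block column.
\item[(T2)] Transposing preserves the length. Deleting an interval of rows or columns, inserting an interval of zero columns, or switching between the usual Toeplitz-like displacement operators adds $O(1)$ to it. Stacking two matrices gives the sum of their lengths plus one.
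\end{enumerate}
In each case the new generator, of length $\alpha$, is obtained in time $\tO(\alpha\ell)$.

\begin{proposition}[{\cite[Theorem 1.1]{KN26}}]\label{prop:KN}
Let $M$ have at most $\ell$ rows and columns and be given by a generator of length $\alpha\ge1$. In deterministic time $\tO(\alpha^{\omega-1}\ell)$ one can solve a system $M\vu=\vh$ or report that it is inconsistent. In the same time one can compute a generator of length $\alpha+O(1)$ for a matrix whose columns form a basis of $\ker M$.
\end{proposition}

The length stated in~\cite{KN26} is $\alpha+1$; we allow $O(1)$ to cover a change of operator. Their hypothesis that $\alpha$ is at most both dimensions can be dropped, as they explain after the theorem.

\section{Main Results}

\subsection{Matrix-vector multiplication complexity}\label{sec:matvec}

We say that $A\in\F^{n\times n}$ has \emph{cost} $T\ge n$ if both $\vv\mapsto A\vv$ and $\vv\mapsto A^T\vv$ can be computed deterministically in time $T$. The only property of Vandermonde matrices that we need is the following.

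\begin{proposition}[{\cite{BGGKU24}; \cite[Theorem 6.3]{Moh26}}]\label{prop:mme}
Over any finite field, for $N=d^m$ and $d\to\infty$, the matrix $V$ has cost $N^{1+o(1)}\poly(m,d,\log|\F|)$.
\end{proposition}

The first reference gives the product with $V$, and the second gives the product with $V^T$. These algorithms use the bit representation of field elements, which is accounted for by the factor $\poly(\log|\F|)$.

\subsection{Probing a Krylov sequence}\label{sec:probe}

The first subroutine either finds a short minimal polynomial or finds a sparse projection with a Hankel matrix of large rank.

\begin{lemma}\label{lem:probe}
Let $A\in\F^{n\times n}$ have cost $T$, let $\vv\in\F^n$ and $k\in[n]$, and assume $|\F|\ge2k$. In deterministic time $\tO(kT)$ one can compute one of the following:
\begin{enumerate}
\item[(a)] the polynomial $\mu^A_\vv$, whose degree is then at most $k$;
\item[(b)] a vector $\vc$ with at most $k+1$ nonzero entries such that $\rank\,(\vc^TA^{i+j}\vv)_{0\le i,j<4k}\ge k/2$.
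\end{enumerate}
If $\deg\mu^A_\vv\le k$, the outcome is (a).
\end{lemma}

\begin{proof}
Put $K=4k$. The rank of a Hankel matrix $(h_{i+j})_{0\le i,j<K}$ is at least the linear complexity of $h_0,\dots,h_{K-1}$. Indeed, if the rank is $\rho<K$, then the first $\rho+1$ columns are dependent, which gives a recurrence of degree at most $\rho$. So for (b) it suffices that $(\vc^TA^i\vv)_{i<K}$ has linear complexity at least $k/2$.

Compute $A^i\vv$ for $i<K$. For each coordinate $j$, find a recurrence $f_j$ of least degree for its $K$ terms. If some $f_j$ has degree greater than $k$, return $\vc=\ve_j$. Otherwise let $h^{(j)}$ be the infinite sequence obtained by continuing these $K$ terms according to $f_j$. Its minimal polynomial is $f_j$. Scan $j=1,\dots,n$, maintaining the lcm $f$ of the polynomials $f_j$ seen so far, and stop as soon as $\deg f>k$.

Suppose the scan never stops. Then $f$ annihilates every $h^{(j)}$ and $\deg f\le k<K$, so $f(A)\vv=\bm0$. Hence $\deg\mu^A_\vv\le k$. Whenever this inequality holds, (R2) shows that $f_j$ is the minimal polynomial of the true $j$-th coordinate sequence, so that the scan finishes with $f=\mu^A_\vv$. This gives outcome (a) and the last assertion of the lemma.

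Suppose instead that the scan stops. Let $j_0,\dots,j_\ell$ be the indices at which $f$ grew. Then $\ell\le k$ and $k<\deg f\le2k$. By (R1) we may write
\[
\sum_{i\ge0}h^{(j_a)}_ix^{-i-1}=\frac{g_a}{f}\qquad(0\le a\le\ell)
\]
with polynomials $g_a$. Let $\pi$ be an irreducible factor of $f$. Some $f_{j_a}$ contains $\pi$ to the same power as $f$ does, and then $\pi\nmid g_a$. Thus $\sum_a\gamma^ag_a\bmod\pi$ is a nonzero polynomial in $\gamma$ of degree at most $k$ over the field $\F[x]/(\pi)$.

Fix a set $\Gamma\subseteq\F$ of size $2k$. For at least half of the $\gamma\in\Gamma$, no factor $\pi$ cancels from $(\sum_a\gamma^ag_a)/f$. Averaging over $\Gamma$ and summing over $\pi$, we find that for some $\gamma$ the reduced denominator has degree at least $(\deg f)/2>k/2$. This degree is also at most $K/2$. The first $K$ coefficients of the fraction are $\vc_\gamma^TA^i\vv$, where $\vc_\gamma=\sum_a\gamma^a\ve_{j_a}$. By (R1) and (R2), their linear complexity exceeds $k/2$. We test every $\gamma\in\Gamma$ and return a successful $\vc_\gamma$.

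\paragraph*{Time complexity.}
The Krylov vectors cost $O(kT)$. The recurrences and the lcm cost $\tO(nk)$. For each $i<K$, one multipoint evaluation gives $\vc_\gamma^TA^i\vv$ for all $\gamma\in\Gamma$. These evaluations and the $2k$ tests cost $\tO(k^2)$.
\end{proof}

\subsection{Growing block Hankel systems}\label{sec:hankel}

We first note that unknowns can be eliminated from a Toeplitz-like system without losing its structure.

\begin{lemma}\label{lem:elim}
Let $M=[M_1\ M_2]$ have at most $\ell$ rows and columns and a generator of length $\alpha\ge1$. In time $\tO(\alpha^{\omega-1}\ell)$ one can compute a generator of length $\alpha+O(1)$ for a matrix $M'$ with independent rows such that
\[
\ker M'=\{\vu:\ M_1\vu+M_2\vu'=\bm0\text{ for some }\vu'\}.
\]
Given $\vu\in\ker M'$, a matching $\vu'$ can be found in the same time.
\end{lemma}

\begin{proof}
Compute a basis of $\ker M$ by Proposition~\ref{prop:KN}, and delete the rows corresponding to $\vu'$. The columns of the resulting matrix $Y$ span the required subspace. Let $M'$ be the transpose of a basis of $\ker Y^T$, computed in the same way. The length bound follows from (T2). To find $\vu'$, solve $M_2\vu'=-M_1\vu$.
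\end{proof}

Now consider a block matrix $H$, initially empty, whose blocks are $\kappa\times\kappa$ Hankel matrices. Each block is specified by its $2\kappa-1$ defining entries. An \emph{operation} appends a block row, appends a block column, or makes a \emph{query}. A query supplies a vector $\vh$ and asks for a solution of $H\vp=\vh$, or a report that there is none. Each query must be answered before the next operation is revealed.

\begin{lemma}\label{lem:online}
If $|\F|>2\kappa+1$, any sequence of $s$ operations can be processed deterministically in total time $\tO(s^3\kappa)$.
\end{lemma}

\begin{proof}
Put $\sigma=2\kappa$ and $t=\lceil\sqrt s\,\rceil$. Encode a Hankel block $(g_{i+j})_{0\le i,j<\kappa}$, a block $(p_j)$ of unknowns, and a block $(h_i)$ of the right-hand side by
\[
\sum_eg_ex^{e+1},\qquad\sum_jp_jx^{\kappa-1-j},\qquad\sum_ih_ix^{\kappa+i},
\]
respectively. The coefficient of $x^{\kappa+i}$ in the product of the first two polynomials is $\sum_jg_{i+j}p_j$. If $G$ is the polynomial matrix encoding $H$, a query therefore asks for polynomial vectors $\vp,\vr$ with
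\begin{equation}\label{eq:pade}
G\vp+\vr\equiv\vh\pmod{x^\sigma},\qquad\deg\vp<\kappa,\quad\deg\vr<\kappa.
\end{equation}

\paragraph*{Rebuilding.}
At the start, and after every $t$ operations, call the current matrix $G_0$. Let $a\le s$ be its number of rows plus its number of columns. Compute a column reduced basis $P$, with column degrees $\delta_1,\dots,\delta_a$, of
\[
\Lambda=\{(\vp_0,\vr_0)\in\F[x]^a:\ G_0\vp_0+\vr_0\equiv\bm0\bmod x^\sigma\}.
\]
Since $\Lambda$ contains $x^\sigma\F[x]^a$, the matrix $P^*=x^\sigma P^{-1}$ is polynomial. By \eqref{eq:predict}, its degree is at most $\sigma$. The identity $PP^*=x^\sigma I$ shows that $P$ is invertible at every nonzero point. So $P^*$ can be computed by evaluation, inversion and interpolation at $\sigma+1$ nonzero points. A rebuild takes time $\tO(s^\omega\kappa)$. Note that a polynomial vector $\vz$ lies in $\Lambda$ if and only if $P^*\vz\equiv\bm0\bmod x^\sigma$.

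\paragraph*{Decoupling the old equations.}
Until the next rebuild we have
\[
G=\begin{pmatrix}G_0&G_1\\G_2&G_3\end{pmatrix},
\]
with at most $t$ new rows and at most $t$ new columns. Split $\vp,\vr,\vh$ accordingly, and define
\[
U=-P^*\binom{0}{G_1},\qquad\vu=P^*\binom{\bm0}{\vh_0},\qquad W=[\,G_2\ \ 0\,]\,P.
\]
Each operation requires one new column of $U$, one new row of $W$, or the vector $\vu$. This is one polynomial matrix-vector product and takes time $\tO(s^2\kappa)$.

Substitute $\vw=P^*\binom{\vp_0}{\vr_0}$. We claim that \eqref{eq:pade} is equivalent to the following system in polynomial vectors $\vw,\vp_1,\vr_1$, where $\deg\vp_1,\deg\vr_1<\kappa$:
\begin{align}
w_j&\equiv(\vu+U\vp_1)_j\pmod{x^\sigma},\qquad\deg w_j<3\kappa-\delta_j\qquad(j\in[a]),\label{eq:old}\\
W\vw&\equiv x^\sigma(\vh_1-G_3\vp_1-\vr_1)\pmod{x^{2\sigma}}.\label{eq:new}
\end{align}
The old rows of \eqref{eq:pade} say that $(\vp_0,\vr_0)-(\bm0,\vh_0-G_1\vp_1)\in\Lambda$, which is the congruence in \eqref{eq:old}. Conversely, if $\vw$ satisfies this congruence, then $(\vp_0,\vr_0)=x^{-\sigma}P\vw$ is polynomial and satisfies the old rows. Its degree is less than $\kappa$ exactly when $\deg(P\vw)<3\kappa$. By \eqref{eq:predict}, this is the degree condition in \eqref{eq:old}. Finally, \eqref{eq:new} consists of the new rows of \eqref{eq:pade} multiplied by $x^\sigma$. This proves the claim.

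\paragraph*{Elimination along a tree.}
Introduce a scalar $\tau$ and write $\bm\xi=(\tau,\vp_1)$. For $J\subseteq[a]$, let $W_J$ consist of the columns of $W$ indexed by $J$. Let $\mathcal W_J$ be the set of pairs $(\bm\xi,\vg)$, with $\deg\vp_1<\kappa$ and $\deg\vg<2\sigma$, for which there is a vector $\vw_J=(w_j)_{j\in J}$ such that
\begin{equation}\label{eq:leaf}
\begin{gathered}
w_j\equiv(\tau\vu+U\vp_1)_j\pmod{x^\sigma},\qquad\deg w_j<3\kappa-\delta_j\qquad(j\in J),\\
\vg\equiv W_J\vw_J\pmod{x^{2\sigma}}.
\end{gathered}
\end{equation}
Identifying polynomials with their coefficient vectors, $\mathcal W_J$ is a subspace of a space of dimension $O(t\kappa)$. For disjoint $J_1$ and $J_2$,
\begin{equation}\label{eq:merge}
\mathcal W_{J_1\cup J_2}=\{(\bm\xi,\vg_1+\vg_2):\ (\bm\xi,\vg_1)\in\mathcal W_{J_1},\ (\bm\xi,\vg_2)\in\mathcal W_{J_2}\}.
\end{equation}
Partition $[a]$ into $\lceil a/t\rceil$ sets of size at most $t$, and place them at the leaves of a balanced binary tree. (If $a=0$, use one empty leaf.) Label each node by the union $J$ of its leaves. Working upwards, we compute a generator for a matrix $M_J$ with independent rows and kernel $\mathcal W_J$.

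At a leaf, \eqref{eq:leaf} is a homogeneous system of size $O(t\kappa)$. Multiplication by a fixed polynomial, followed by truncation, is a Toeplitz map. So the system consists of $O(t)\times O(t)$ Toeplitz blocks, and by (T1) it has a generator of length $O(t)$. Eliminate $\vw_J$ by Lemma~\ref{lem:elim}.

At a node with children $J_1,J_2$, form the system
\[
M_{J_1}\binom{\bm\xi}{\vg_1}=\bm0,\qquad M_{J_2}\binom{\bm\xi}{\vg_2}=\bm0,\qquad\vg-\vg_1-\vg_2=\bm0
\]
in the unknowns $(\bm\xi,\vg,\vg_1,\vg_2)$. Its size is again $O(t\kappa)$. By (T1) and (T2), its generator length is the sum of the children's lengths plus $O(1)$. Eliminating $(\vg_1,\vg_2)$ gives $M_{J_1\cup J_2}$, by \eqref{eq:merge}. By induction, a node with $\lambda$ leaves below it has generator length $O(\lambda t)$. The lengths on each level therefore sum to $O(s)$.

At the root, use Proposition~\ref{prop:KN} to solve
\[
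M_{[a]}\binom{\bm\xi}{\vg}=\bm0,\qquad\tau=1,\qquad\vg\equiv x^\sigma(\vh_1-G_3\vp_1-\vr_1)\pmod{x^{2\sigma}}
\]
for $(\bm\xi,\vg,\vr_1)$. This system has size $O(t\kappa)$ and generator length $O(s)$. It is consistent exactly when \eqref{eq:old}--\eqref{eq:new} is. If it has a solution, descend the tree and use the last part of Lemma~\ref{lem:elim} to recover $\vg_1,\vg_2$ at each inner node and $\vw_J$ at each leaf. Then $x^{-\sigma}P\vw$ gives $\vp_0$.

\paragraph*{Time complexity.}
Since $\omega-1\ge1$, each of the $O(\log s)$ levels of the tree costs $\tO(s^{\omega-1}t\kappa)$. Including the polynomial matrix-vector products, an operation costs $\tO(s^2\kappa+s^{\omega-1/2}\kappa)$. There are $O(\sqrt s)$ rebuilds. The total is $\tO(s^3\kappa+s^{\omega+1/2}\kappa)$, which is $\tO(s^3\kappa)$ because $\omega\le5/2$.
\end{proof}

\subsection{Singular systems}\label{sec:singular}

\begin{theorem}\label{thm:solver}
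Let $\F$ be a finite field, let $A\in\F^{n\times n}$ have cost $T$, and let $\vb\in\F^n$. A deterministic algorithm returns a solution or a certificate for $A\vx=\vb$ in time $\tO(nT+n\,\nu(A)^2)$, using $\tO(n)$ products with $A$ and $A^T$. It is not given $\nu(A)$. If $\mu^A_\vb(0)\ne0$, its time is $\tO(nT)$.
\end{theorem}

\begin{proof}
Write $\nu=\nu(A)$, and note that $\nu(A^T)=\nu\le n/2$.

We may assume $|\F|>17n$. If the field is smaller, tabulate the map $\theta\mapsto\theta^2+\theta$. It takes the same value at $0$ and $-1$, so it misses some value $\gamma$, and $x^2+x-\gamma$ is irreducible. Adjoin a root and repeat. In time $\tO(n)$ this produces a large enough extension, of degree $O(\log n)$. Arithmetic and products with $A$ become slower by only polylogarithmic factors, and $\nu$ and $\mu^A_\vb$ are unchanged. At the end we apply to each coordinate an $\F$-linear map from the extension onto $\F$ that fixes $1$. This takes solutions to solutions and certificates to certificates.

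Fix a parameter $s\in[n]$, and put $k=\lceil n/s\rceil$ and $\kappa=8k$. For lists of vectors $B$ and $C$ with $\vb\in B$, consider two systems.
\begin{itemize}
\item[(P)] Find $\vx\in\operatorname{span}\{A^j\vu:\vu\in B,\ 0\le j<\kappa\}$ such that $\vc^TA^i(\vb-A\vx)=0$ for all $\vc\in C$ and $0\le i<\kappa$.
\item[(D)] Find $\vy\in\operatorname{span}\{(A^T)^i\vc:\vc\in C,\ 0\le i<\kappa\}$ such that $\vy^T\vb=1$ and $\vy^TA^{j+1}\vu=0$ for all $\vu\in B$ and $0\le j<\kappa$.
\end{itemize}
In terms of the coefficients of $\vx$, system (P) reads $H\vp=\vh$. The block of $H$ indexed by $(\vc,\vu)$ is the Hankel matrix $(\vc^TA^{i+j+1}\vu)_{i,j}$, and the block of $\vh$ indexed by $\vc$ is $(\vc^TA^i\vb)_i$. In terms of the coefficients of $\vy$, system (D) reads $\vq^TH=\bm0$, $\vq^T\vh=1$. Hence exactly one of the two systems is solvable.

\begin{algorithm}[H]
\caption{One run with parameter $s$}\label{alg:run}
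\begin{algorithmic}[1]
\State $B\gets(\vb)$, and $C\gets$ the empty list
\For{at most $6s+2$ rounds}
  \If{(P) has a solution $\vx$, chosen as $\bm0$ when $C$ is empty,}
    \State $\widehat A\gets A$, \ $\vv\gets\vb-A\vx$, and let $\mathcal L$ refer to $C$ \Comment{primal round}
  \Else
    \State find a solution $\vy$ of (D)
    \State $\widehat A\gets A^T$, \ $\vv\gets A^T\vy$, and let $\mathcal L$ refer to $B$ \Comment{dual round}
  \EndIf
  \State apply Lemma~\ref{lem:probe} to $(\widehat A,\vv,k)$
  \If{it returns a vector $\vc$}
    \State append $\vc$ to $\mathcal L$ \Comment{long step}
  \Else
    \State write the returned polynomial as $\mu_0+x\,g(x)$, and set $\vz\gets g(\widehat A)\vv$
    \If{$\mu_0=0$}
      \State append to $\mathcal L$ a unit vector $\ve_j$ with $z_j\ne0$ \Comment{kernel step}
    \Else
      \State \Return the solution $\vx-\vz/\mu_0$ (primal) or the certificate $\vy+\vz/\mu_0$ (dual)
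    \EndIf
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We run Algorithm~\ref{alg:run} for $s=1,2,4,\dots$ until it returns an answer.

\paragraph*{Proof of correctness.}
In both kinds of round, the definitions of (P) and (D) give
\begin{equation}\label{eq:orth}
\vu^T\widehat A^{\,j}\vv=0\qquad\text{for all }\vu\in\mathcal L\text{ and }0\le j<8k,
\end{equation}
where $\mathcal L$ is the list before anything is appended. If Lemma~\ref{lem:probe} returns a polynomial, then $\deg g<k$. So $\vz$ is orthogonal to every member of $\mathcal L$, and $\widehat A\vz=-\mu_0\vv$.

Suppose $\mu_0\ne0$. In a primal round, $A(\vx-\vz/\mu_0)=A\vx+\vv=\vb$. In a dual round, $A^T(\vy+\vz/\mu_0)=\vv-\vv=\bm0$. In that case $\vb\in\mathcal L$, so $\vz^T\vb=0$ and $(\vy+\vz/\mu_0)^T\vb=1$. Every returned answer is therefore correct, whatever the value of $s$.

We next count the kernel steps. In such a step $\widehat A\vz=\bm0$, and $\vz\ne\bm0$ by minimality of the polynomial. In a primal round, $\vv$ lies in the $A$-invariant subspace $\im A+\F\vb$. Hence $\vz$ lies in the fixed subspace
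\[
E=\ker A\cap(\im A+\F\vb),\qquad\dim E\le\nu+1.
\]
The vector $\vz$ is orthogonal to the old list $C$ but not to the appended $\ve_j$. So $\dim(E\cap C^\perp)$ drops, and it never increases in other rounds. There are thus at most $\nu+1$ primal kernel steps. In a dual round, $\vz$ lies in $\ker A^T\cap\im A^T$, which has dimension $\nu$. The same argument with $B$ bounds the number of dual kernel steps by $\nu$.

To count the long steps, consider
\[
S=\operatorname{span}\{(\widehat A^{\,T})^i\vu:\vu\in\mathcal L,\ 0\le i<4k\}.
\]
There is one such space for $C$ and one for $B$, and neither ever shrinks. By \eqref{eq:orth}, the linear map $\vw\mapsto(\vw^T\widehat A^{\,j}\vv)_{0\le j<4k}$ vanishes on $S$ before a long step. After the step its restriction to $S$ has rank at least $k/2$, by Lemma~\ref{lem:probe}(b). So $\dim S$ grows by at least $k/2$. Each list therefore undergoes at most $2n/k\le2s$ long steps.

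At most $4s+2\nu+1$ rounds end without an answer. Consequently a run with $s\ge\nu$ returns within $6s+2$ rounds. The last value of $s$ is at most $\max(1,2\nu)\le n$.

If $\mu^A_\vb(0)\ne0$, consider the first round of the run with $s=1$. It has $k=n$ and $\vv=\vb$, so Lemma~\ref{lem:probe} returns $\mu^A_\vb$, and the algorithm stops there.

\paragraph*{Time complexity.}
Fix one run. Each appended vector has at most $k+1$ nonzero entries. Hence the two lists together have $O(n+sk)=O(n)$ nonzero entries. In time $O(n)$ we can therefore take the inner products of a given vector with all members of a list, or form a linear combination of a list.

When a vector is appended, we compute its first $2\kappa$ Krylov vectors, under $A$ for the list $B$ and under $A^T$ for the list $C$. Their inner products with the other list give all new entries of $H$ and $\vh$. This takes time $O(kT)$. Given their coefficients, the vectors $\vx$, $\vy$ and $\vz$ are formed by Horner's rule in time $O(kT)$. Lemma~\ref{lem:probe} takes time $\tO(kT)$. Over $O(s)$ rounds these steps use $O(sk)=O(n)$ products and time $\tO(nT)$.

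It remains to solve (P) and (D), for which we maintain two instances of Lemma~\ref{lem:online}. The lemma applies because $|\F|>17n\ge2\kappa+1$. The instance for (P) holds $H$. The instance for (D) holds $H^T$ together with one extra block row, which expresses
\[
\vy^T\vb=1,\qquad\vy^TA^j\vb=0\quad(1\le j<\kappa).
\]
The blocks of this row are the Hankel matrices $(\vc^TA^{i+j}\vb)_{j,i}$. Its equations with $j\ge1$ already belong to (D), since $\vb\in B$, so this instance encodes exactly (D). Each instance receives $O(s)$ operations and takes total time $\tO(s^3k)=\tO(ns^2)$.

A run thus costs $\tO(nT+ns^2)$. Summing over the $O(\log n)$ values of $s$ gives $\tO(nT+n\nu^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:solver} with $A=V$, $\vb=\bm\beta$ and $n=N$, taking $T$ from Proposition~\ref{prop:mme}. Since $\log N=m\log d$, the logarithmic factors are absorbed in $\poly(m,d)$. Finally, $\nu(V)\le\dim\ker V$.
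\end{proof}

\begin{remark}[Fewer points than monomials]
If $N<d^m$, pad the system with zero equations to order $n=d^m$, as in~\cite{Moh26}. For growing $d$, Theorem~\ref{thm:solver} then gives deterministic time $n^{2+o(1)}\poly(m,d,\log|\F|)$ whenever $\rank V\ge n-\sqrt n$.
\end{remark}

\subsection{Arbitrary rank}\label{sec:random}

For completeness, we recover the randomized part of the main theorem of~\cite{Moh26} in a form that also certifies inconsistency. The argument is a standard application of Mulmuley's preconditioner~\cite{Mul87}, and we claim no novelty for it.

\begin{proposition}
Over any finite field, for $N=d^m$ and $d\to\infty$, a Las Vegas algorithm returns an interpolant or a certificate in expected time $N^{2+o(1)}\poly(m,d,\log|\F|)$, whatever the rank of $V$. It uses $O(\log N)$ random bits in expectation.
\end{proposition}

\begin{proof}
Extend the field as above, in time $\tO(N^2)$, until it has more than $34N^2$ elements. For $\theta\ne0$ put
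\[
Q=\begin{pmatrix}0&V\\V^T&0\end{pmatrix},\qquad D=\operatorname{diag}(1,\theta,\dots,\theta^{2N-1}).
\]
If $\vu$ solves $QD\vu=(\bm\beta,\bm0)$, the second half of $D\vu$ is an interpolant. The first half of a certificate for this system is a certificate for the interpolation problem.

Since $Q$ is symmetric, we can write $Q=XRX^T$ with $X$ of full column rank and $R$ invertible. If $X^TDX$ is invertible, then $\rank(QDQD)=\rank Q$, so $\nu(QD)=0$. By the Cauchy--Binet formula,
\[
\det(X^TDX)=\sum_I\det(X_I)^2\,\theta^{\sum_{i\in I}(i-1)},
\]
where $X_I$ ranges over the maximal square submatrices of $X$. Among the row bases of $X$, the lexicographically first has strictly the smallest exponent. So this is a nonzero polynomial in $\theta$ of degree less than $2N^2$.

Choose $\theta$ uniformly from a set of nonzero elements whose size is a power of two between $4N^2$ and $8N^2$. With probability at least $1/2$, Algorithm~\ref{alg:run} with $s=1$ returns an answer for $QD$. Any answer is correct, so we repeat until one is returned, and then map it back to $\F$.
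\end{proof}

\end{document}
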